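# Simultaneous Accountability for Subadditive Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the value of a set can be guaranteed in all prefixes of one ordering when the objective is monotone and subadditive. Among $n$ elements, some $i$ always carry a $1/\lceil n/i\rceil$ share of the value, and no larger share can be promised. However, the sets for different $i$ need not be nested. We prove that a single ordering attains this share for all $i$, and for $m$ monotone, subadditive objectives at once, if the prefix may contain $O(m+m^{1/3}i^{2/3})$ additional elements. This delay is independent of $n$, and it cannot be replaced by a constant even for $m=1$. As a consequence, on every finite ground set, the minimum or the geometric mean of $m$ such objectives admits an incremental solution within a factor of $3+\varepsilon$ of the optimum at all cardinalities beyond $O(m/\varepsilon^3)$. For the minimum of $m$ accountable objectives, a factor of $m$ can be unavoidable.

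**Keywords and phrases** incremental maximization, subadditive functions, accountability, multiple objectives

## 1 Introduction

A public project that is built in stages usually serves several parties, each of which values its parts differently. Even after the final design has been agreed on, the order of construction remains to be settled, and every party would like to see a fair part of its eventual benefit at every stage. We study how much can be promised, within the framework of *incremental maximization* (IncMax).

An instance of IncMax consists of a ground set $U$, which is finite throughout this paper, and a monotone objective $f\colon 2^U\to\mathbb R_{\ge0}$. For an ordering $\pi$ of a set $S\subseteq U$, we write $\pi(i)$ for the set of its first $i$ elements, with $\pi(i)=S$ for $i\ge|S|$. An *incremental solution* is an ordering $\pi$ of $U$. At cardinality $C\in\mathbb N=\{1,2,\dots\}$, it is measured against

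$$\mathrm{Opt}(C):=\max\{f(A)\mid A\subseteq U,\ |A|\le C\},$$

and it is *$\rho$-competitive* if $\mathrm{Opt}(C)\le\rho f(\pi(C))$ for all $C$. We write $[n]:=\{1,\dots,n\}$.

Disser and Weckbecker [5] call $f$ *$\beta$-accountable* if every set $S$ has an ordering with $f(\pi(i))\ge\beta\frac{i}{|S|}f(S)$ for all $i\in[|S|]$. The case $\beta=1$ gives the *accountable* functions of [2, 4]. By repeated halving, they show that $f$ is $\frac12$-accountable whenever it is monotone and *subadditive*, i.e., satisfies $f(A\cup B)\le f(A)+f(B)$ for all $A,B$. This leads to a $(2+\sqrt2)$-competitive solution for such objectives.

For one cardinality at a time, subadditivity gives more. A set $S$ of $n$ elements can be covered by $\lceil n/i\rceil$ subsets of size $i$, and one of them has value at least

$$\frac{f(S)}{\lceil n/i\rceil}. \tag{1}$$

The function $f(T)=\lceil |T|/i\rceil$ shows that (1) is best possible. For $i\ll n$, it is about twice the value promised by $\frac12$-accountability.

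Is this loss the price of requiring the sets to be nested, or can one ordering achieve (1) for all $i$? And can the same ordering serve several objectives? We show that both are possible, up to a lower-order number of additional elements.

### Our results

We measure how far an ordering lags behind the benchmark (1).

▶ **Definition 1.** *Let $f_1,\dots,f_m\colon 2^S\to\mathbb R_{\ge0}$, $n:=|S|$, and $D\colon\mathbb N\to\mathbb N\cup\{0\}$. An ordering $\pi$ of $S$ has* delay $D$ *if, for all $i\in[n]$ and $j\in[m]$,*

$$f_j\big(\pi(i+D(i))\big)\ge\frac{f_j(S)}{\lceil n/i\rceil}.$$

Our main result bounds the delay independently of $n$. It needs no assumption on the values of single elements.

▶ **Theorem 2.** *For any $m$ monotone, subadditive functions on a finite set, there is an ordering with delay*

$$\Delta_m(i):=\Big\lfloor 14m\big(2+(i/m)^{1/3}\big)^2\Big\rfloor=O\big(m+m^{1/3}i^{2/3}\big).$$

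Thus, for $i\gg m$, the best guarantee for $i$ elements is reached after $(1+o(1))i$ elements. In the range $m\ll i\ll n$, the prefix of length $i$ carries a share of at least $(1-o(1))\frac in$ of every objective, so the factor $\frac12$ disappears. If $m=o(n)$ and $x\in(0,1)$ is fixed with $1/x\notin\mathbb N$, then, for large $n$, the prefix of length $\lfloor xn\rfloor$ meets the best possible guarantee $1/\lceil 1/x\rceil$ with no loss.

Some delay is necessary, even for a single objective.

▶ **Theorem 3.** *For all $m,k\in\mathbb N$, there are $m$ monotone, subadditive functions on at most $m\cdot(2k)^{O(k)}$ elements for which no ordering has a constant delay $D<mk/2$.*

A non-decreasing delay that works for all instances must therefore be $\Omega\big(m\frac{\log(i/m)}{\log\log(i/m)}\big)$ as $i/m\to\infty$. We do not determine the exact growth rate between this bound and that of Theorem 2.

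We then turn to IncMax with several objectives. Call $\Phi\colon\mathbb R_{\ge0}^m\to\mathbb R_{\ge0}$ an *aggregator* if it is non-decreasing in every coordinate and $\Phi(\lambda x)\ge\lambda\Phi(x)$ for all $x$ and all $\lambda\in[0,1]$. Examples are the minimum (egalitarian welfare), the geometric mean (Nash welfare), and the median. The results of [5] do not apply here, since even the minimum of two modular functions need not be $\beta$-accountable for any $\beta>0$.

▶ **Theorem 4.** *Let $f=\Phi(f_1,\dots,f_m)$, where $\Phi$ is an aggregator and $f_1,\dots,f_m$ are monotone and subadditive. There is an incremental solution $\pi$ such that, for all $C\in\mathbb N$,*

$$f(\pi(C))\ge\frac13\Big(1-\frac{\Delta_m(C)}{C}\Big)\mathrm{Opt}(C).$$

*In particular, $\mathrm{Opt}(C)\le(3+\varepsilon)f(\pi(C))$ for all $\varepsilon\in(0,1]$ and $C\ge(224/\varepsilon)^3m$.*

The limiting ratio does not depend on the number of objectives. Excluding the first $\Omega(m)$ cardinalities is necessary, and subadditivity cannot be replaced by accountability.

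▶ **Proposition 5.** *Let $m\ge2$, and consider the objective $f=\min\{f_1,\dots,f_m\}$.*

**(i)** *For every $M\ge1$, there are non-negative, modular $f_1,\dots,f_m$ such that every incremental solution loses a factor of at least $M$ at cardinality $m-1$ or $m$.*

**(ii)** *For every $a\in\mathbb N$, there are monotone, accountable $f_1,\dots,f_m$ such that every incremental solution loses a factor of at least $m$ at cardinality $a$ or $ma$.*

Finally, for a single objective, we can avoid all delay by weakening (1) slightly. As a by-product, this lowers the bound $2+\sqrt2$ of [5].

▶ **Theorem 6.** *If $f$ is monotone and subadditive, then every set $S$ of $n$ elements has an ordering with $f(\pi(i))\ge\frac{i}{n+i-1}f(S)$ for all $i\in[n]$. Moreover, $f$ admits a $3$-competitive incremental solution.*

The first bound equals (1), and is thus tight, whenever $i$ divides $n-1$. We do not claim that the ratio 3 in Theorems 4 and 6 is optimal. As in [2, 5], our results concern the existence of orderings and not their efficient computation.

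### Related work

IncMax goes back to Bernstein et al. [2], who obtained the ratio $\varphi+1\approx2.618$ for accountable objectives. Disser et al. [4] proved a lower bound of 2.246, which also holds for subadditive objectives [5]. Bienkowski et al. [3] recently achieved the ratio 1.373 for submodular objectives. The work closest to ours is that of Disser and Weckbecker [5]. Our question arises from their Proposition 8, and Section 3 uses their scaling algorithm with a different parameter and different orderings. Maximizing the minimum of several submodular functions at one fixed cardinality was studied by Krause et al. [15] and Udwani [17], among others.

For $m$ non-negative, modular functions, the proof of the Steinitz lemma by Grinberg and Sevast'yanov [11] yields an ordering with delay $m$. Theorem 2 can be read as a one-sided Steinitz lemma for subadditive functions, and Theorem 3 shows that the modular bound does not carry over. Hollender et al. [13] and Dupré la Tour and Fujii [7] bound the discrepancy of non-additive functions, building on consensus halving [16] and its generalizations. These results concern one partition into parts of nearly equal value. Iterating consensus halving would extend the halving argument of [5] to several functions, but would retain its loss between consecutive powers of two.

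Our main proof uses two classical tools. The first is Frankl's random walk bound for multiply intersecting families [9, 10]. The second is the correlation inequality of Harris [12], which Kleitman [14] used in a similar way to treat several intersecting families at once. The conditioning step is modeled on the proof of the Lovász local lemma [8]. The ordering in Theorem 6 is related to the fact that every subset of a demand set of a subadditive function is worth at least its price; see [6] and, for cardinality constraints, [1].

## 2 Delay Bounds

A *$q$-random* subset of $S$ contains every element independently with probability $q$. By subadditivity, a $\frac1r$-random subset has expected value at least $f(S)/r$. It may still be unlikely to reach this value, for example if one element carries all the value. We first show that a slightly denser random set can, with constant probability, be repaired by adding a few elements.

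For this, we use the following form of Frankl's bound [9, 10]. We include its proof for completeness.

▶ **Lemma 7.** *Let $r,t\in\mathbb N$, $\theta>0$, and $q\in[0,1]$ with $qr\ge1+\theta$. Let $\mathcal L\subseteq2^{[n]}$ be such that any $r$ members of $\mathcal L$, not necessarily distinct, leave at least $t$ elements of $[n]$ uncovered. Then a $q$-random set $X\subseteq[n]$ satisfies $\Pr[X\in\mathcal L]\le \mathrm e^{-\theta t/r}$.*

**Proof.** For $a<b$, the *shift* from $a$ to $b$ replaces every $T\in\mathcal L$ with $a\in T$, $b\notin T$, and $T-a+b\notin\mathcal L$ by $T-a+b$. This map is injective and preserves cardinalities, so it preserves $\Pr[X\in\mathcal L]$.

It also preserves the assumption on $\mathcal L$. To see this, let $V$ be the union of $T_1,\dots,T_r\in\mathcal L$, and let $W$ be the union of their images. If $|W|>|V|$, then $a,b\in W$ and $b\notin V$. Hence some $T_h\ni a$ was moved and some $T_g\ni a$ was not. The latter means that $T_g-a+b\in\mathcal L$. Using this set in place of $T_g$ expresses $W$ as a union of $r$ members of $\mathcal L$.

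Every shift that changes $\mathcal L$ increases the total sum of the elements of its members. We may therefore assume that $\mathcal L$ is closed under replacing an element of a set by a larger element outside that set.

We claim that every $T\in\mathcal L$ satisfies

$$k-r\,|T\cap[k]|\ge t\quad\text{for some }k\in[n]. \tag{2}$$

Suppose not. Then, whenever $t+(h-1)r\le n$, the $h$-th smallest element $\tau_h$ of $T$ exists and is at most $t+(h-1)r$. Fix $s\in\{0,\dots,r-1\}$, and consider those numbers $u_h:=t+s+(h-1)r$, $h\in\mathbb N$, that lie in $[n]$. We have $u_h\ge\tau_h$. Going through the indices $h$ in decreasing order, replace $\tau_h$ by $u_h$ unless $u_h$ is already present. This gives a member of $\mathcal L$ that contains all $u_h$. The $r$ members obtained for the different $s$ cover all elements of $[n]$ that are at least $t$. They leave at most $t-1$ elements uncovered, a contradiction.

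Now let $Z_k:=\exp\big(\frac\theta r(k-r|X\cap[k]|)\big)$. The quotients $Z_k/Z_{k-1}$ are independent. Since $1-\mathrm e^{-\theta}\ge\frac{\theta}{1+\theta}$, each has expectation

$$\mathrm e^{\theta/r}\big(1-q(1-\mathrm e^{-\theta})\big)\le\exp\Big(\frac\theta r-\frac{q\theta}{1+\theta}\Big)\le1.$$

Thus, $(Z_k)$ is a non-negative supermartingale with $Z_0=1$. By (2) and the maximal inequality for such processes,

$$\Pr[X\in\mathcal L]\le\Pr\Big[\max_k Z_k\ge \mathrm e^{\theta t/r}\Big]\le \mathrm e^{-\theta t/r}.$$ ◀

▶ **Lemma 8.** *Let $f\colon2^S\to\mathbb R_{\ge0}$ be subadditive, let $r,d\in\mathbb N$, and let $X\subseteq S$ be $q$-random, where $qr\ge1+\frac1d$. With probability at least $\frac12$, there is a set $Y\subseteq S$ with $|Y|\le d$ and $f(X\cup Y)\ge f(S)/r$.*

**Proof.** Let $\mathcal L$ consist of the sets for which no such $Y$ exists. Suppose that $r$ members of $\mathcal L$ leave at most $rd$ elements uncovered. By adding at most $d$ elements to each of them, we can cover $S$ by $r$ sets of value less than $f(S)/r$. This contradicts subadditivity. Hence, Lemma 7 applies with $t=rd$ and $\theta=\frac1d$, and yields $\Pr[X\in\mathcal L]\le\frac1{\mathrm e}\le\frac12$. ◀

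We apply Lemma 8 to the prefixes of a random ordering, at lengths of about $m\ell^3$ for $\ell=2,3,\dots$. The event that all these prefixes can be repaired for all objectives may be very unlikely. The main point is that conditioning on it does not inflate any prefix by much.

We use two standard inequalities. Harris' inequality [12] states that $\Pr[A\cap B]\ge\Pr[A]\Pr[B]$ if the events $A$ and $B$ depend on independent real random variables and are both preserved when these variables decrease. The Chernoff bound states that a binomial random variable $Z$ with mean at most $\mu$ satisfies, for $\lambda>0$,

$$\Pr[Z\ge\mu+\lambda]\le\exp\Big(-\frac{\lambda^2}{2\mu+2\lambda/3}\Big). \tag{3}$$

**Proof of Theorem 2.** Let $f_1,\dots,f_m$ be defined on $S$, and let $n:=|S|\ge1$. For integers $\ell\ge2$, set

$$i_\ell:=m\ell^2(\ell-1),\qquad r_\ell:=\Big\lceil\frac n{i_\ell}\Big\rceil,\qquad q_\ell:=\min\Big\{1,\frac{m\ell^3}{n}\Big\},\qquad b_\ell:=m(\ell^3+9\ell^2).$$

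Give every $e\in S$ an independent, uniformly distributed time $t_e\in[0,1]$, and let $X_\ell:=\{e\in S\mid t_e\le q_\ell\}$. The sets $X_\ell$ are nested, and $X_\ell$ is $q_\ell$-random.

**Step 1: Values.** Let $G_{\ell,j}$ be the event that there is a set $Y_{\ell,j}\subseteq S$ with

$$|Y_{\ell,j}|\le\ell-1\qquad\text{and}\qquad f_j(X_\ell\cup Y_{\ell,j})\ge\frac{f_j(S)}{r_\ell}. \tag{4}$$

If $q_\ell=1$, this event is certain. Otherwise, we have $q_\ell r_\ell\ge m\ell^3/i_\ell=1+\frac1{\ell-1}$, and Lemma 8 gives $\Pr[G_{\ell,j}]\ge\frac12$.

Let $G_{\ge\ell}$ be the intersection of all $G_{k,j}$ with $k\ge\ell$ and $j\in[m]$, and let $G:=G_{\ge2}$. By monotonicity of the objectives, all these events are preserved when times decrease. The event $G$ is the intersection of $G_{\ge2\ell}$ with fewer than $2m\ell$ events $G_{k,j}$. Repeated use of Harris' inequality gives

$$\Pr[G]\ge4^{-m\ell}\Pr[G_{\ge2\ell}]\qquad\text{for all }\ell\ge2. \tag{5}$$

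Since $G_{\ge2\ell}$ is certain for large $\ell$, we have $\Pr[G]>0$.

**Step 2: Cardinalities.** Let $B_\ell$ be the event that $|X_\ell|>b_\ell$ and $|X_{2\ell}|\le b_{2\ell}$. Condition on the sets $X_{2\ell},X_{2\ell+1},\dots$, which determine whether $G_{\ge2\ell}$ occurs, and suppose that $|X_{2\ell}|\le b_{2\ell}$. Then $|X_\ell|$ is binomial with $|X_{2\ell}|$ trials and success probability $q_\ell/q_{2\ell}$. Its mean is at most $b_{2\ell}/8$ if $q_{2\ell}<1$, and it is $nq_\ell\le m\ell^3$ otherwise. In both cases, the mean is at most $\mu:=m(\ell^3+\frac92\ell^2)$.

With $\lambda:=\frac92m\ell^2$, we have $b_\ell=\mu+\lambda$ and

$$\frac{\lambda^2}{2\mu+2\lambda/3}=\frac{81m\ell^2}{8\ell+48}\overset{\ell\ge2}{\ge}\frac{81}{32}m\ell>m\ell\ln12.$$

By (3), the conditional probability of $B_\ell$ is at most $12^{-m\ell}$. Therefore,

$$\Pr[B_\ell\cap G]\le\Pr[B_\ell\cap G_{\ge2\ell}]\le12^{-m\ell}\Pr[G_{\ge2\ell}]\overset{(5)}{\le}3^{-m\ell}\Pr[G].$$

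As $\sum_{\ell\ge2}3^{-m\ell}\le\frac16$ and $\Pr[G]>0$, there is an outcome in $G$ for which no $B_\ell$ occurs. Fix such an outcome. Then $|X_{2\ell}|\le b_{2\ell}$ implies $|X_\ell|\le b_\ell$. Since $b_\ell\ge n$ for large $\ell$, we obtain $|X_\ell|\le b_\ell$ for all $\ell\ge2$.

**Step 3: The ordering.** Choose sets $Y_{\ell,j}$ as in (4), and let

$$P_\ell:=X_\ell\cup\bigcup_{k=2}^{\ell}\bigcup_{j=1}^mY_{k,j}.$$

These sets are nested, so there is an ordering $\pi$ of $S$ in which each of them is a prefix. Moreover,

$$|P_\ell|\le b_\ell+\tfrac12m\ell^2\le m(\ell^3+10\ell^2).$$

Given $i\in[n]$, let $\ell\ge2$ be minimal with $i\le i_\ell$. Then $r_\ell\le\lceil n/i\rceil$, so (4) yields $f_j(P_\ell)\ge f_j(S)/\lceil n/i\rceil$ for all $j$. We also have $i>m(\ell-1)^2(\ell-2)$, by minimality if $\ell\ge3$ and trivially if $\ell=2$. This implies both $i\ge m(\ell^3-4\ell^2)$ and $\ell\le2+(i/m)^{1/3}$. Hence,

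$$|P_\ell|\le i+14m\ell^2\le i+\Delta_m(i).$$

Thus, $P_\ell\subseteq\pi(i+\Delta_m(i))$, and the claim follows by monotonicity. ◀

For the lower bound, we let each of several short prefixes demand its own special element. These elements then accumulate in the first half of the ordering, where they are of no use. Distinct primes keep the demands compatible with subadditivity.

**Proof of Theorem 3.** Let $2=p_0<p_1<\dots<p_k$ be the first $k+1$ primes, let $Q:=p_0p_1\cdots p_k$, and let $n:=mkp_kQ\le m\cdot(2k)^{O(k)}$. Let $S$ consist of $mk$ special elements $z_{j,a}$, for $j\in[m]$ and $a\in[k]$, and a set $R$ of $n-mk$ further elements.

Fix $j\in[m]$. We say that $T\subseteq S$ has

- *type $0$* if $|T\cap R|<|R|/2$, and
- *type $a\in[k]$* if $|T|\le n/p_a+mk/2$ and $z_{j,a}\notin T$.

A set of type $a\in\{0,\dots,k\}$ may be used at cost $1/p_a$. Let $f_j(T)$ be the minimum cost of covering $T$ by such sets. Singletons have type 0, so $f_j$ is finite. As a covering cost, it is monotone and subadditive.

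We claim that $f_j(S)>1$. Suppose that some cover of $S$ uses $y_a$ sets of type $a$ and has cost $\sigma:=\sum_{a=0}^k y_a/p_a\le1$.

**Case 1: $\sigma=1$.** Multiplying by $Q$ and reducing modulo $p_a$ shows that $p_a$ divides $y_a$ for every $a$. Thus, the cover consists of $p_a$ sets of one type $a$. If $a=0$, these sets do not cover $R$. If $a\ge1$, they do not cover $z_{j,a}$.

**Case 2: $\sigma<1$.** Then $\sigma\le1-1/Q$, and the cover has fewer than $p_k$ sets. Every set of type $a$ contains at most $n/p_a+mk/2$ elements of $R$. Since $p_k\ge3$, the number of covered elements of $R$ is at most

$$n-\frac nQ+\frac{mkp_k}{2}=n-\frac{mkp_k}2<n-mk=|R|.$$

Both cases are impossible, which proves the claim. In particular, every set $T$ of type $a$ satisfies $f_j(T)\le1/p_a<f_j(S)/p_a$.

Now suppose that $\pi$ has constant delay $D<mk/2$. For $j\in[m]$ and $a\in[k]$, the prefix $\pi(n/p_a+D)$ cannot have type $a$ with respect to $j$, so it contains $z_{j,a}$. Hence, $\pi(n/2+D)$ contains all special elements, and only

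$$\frac n2+D-mk<\frac{n-mk}2=\frac{|R|}2$$

elements of $R$. This prefix has type 0, which contradicts the guarantee for $i=n/2$. ◀

## 3 Incremental Maximization for Aggregated Objectives

We now run the scaling algorithm of [5] with scaling parameter 3. Let $c_0:=0$ and, for $k\in\mathbb N$, choose

$$c_k\in\arg\max_{C\in\mathbb N,\ C\ge3c_{k-1}}\frac{\mathrm{Opt}(C)}{C}.$$

The maximum exists because $\mathrm{Opt}(C)$ is constant for $C\ge|U|$. Let $O_k$ be a set of $\min\{c_k,|U|\}$ elements with value $\mathrm{Opt}(c_k)$. In phase $k$, the algorithm adds the elements of $O_k$ in a prescribed order, skipping those that are already present.

▶ **Proposition 9.** *Let $f$ be monotone, and let $D\colon\mathbb N\to\mathbb N\cup\{0\}$ be non-decreasing. Suppose that every $S\subseteq U$ has an ordering $\pi_S$ with*

$$f\big(\pi_S(i+D(i))\big)\ge\frac{i}{|S|+i}f(S)\qquad\text{for all }i\in[|S|]. \tag{6}$$

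*With these orderings, the algorithm produces a solution $\pi$ with $f(\pi(C))\ge\frac13\big(1-\frac{D(C)}C\big)\mathrm{Opt}(C)$ for all $C\in\mathbb N$.*

**Proof.** Note that (6) holds trivially for $i>|S|$. Let $d_k:=\mathrm{Opt}(c_k)/c_k$ and $s_k:=c_0+\dots+c_k$. By the choice of the $c_k$, the densities $d_k$ are non-increasing, and $s_k\le\frac32c_k$. We may assume that $C>D(C)$. Let $k\in\mathbb N$ be such that $s_{k-1}<C\le s_k$.

**Case 1: $C<3c_{k-1}$.** Then $k\ge2$. Since $C\ge c_{k-1}$, the cardinality $C$ was a candidate when $c_{k-1}$ was chosen. As $O_{k-1}\subseteq\pi(C)$, we get

$$\mathrm{Opt}(C)\le d_{k-1}C\le3\,\mathrm{Opt}(c_{k-1})\le3f(\pi(C)).$$

**Case 2: $C\ge3c_{k-1}$.** Then $\mathrm{Opt}(C)\le d_kC$. Let $b:=c_{k-1}$, $c:=c_k$, and $y:=\max\{0,\,C-s_{k-1}-D(C)\}$. We have $b\le c/3$ and $y\le c$. If $b>0$, then $\pi(C)$ contains $O_{k-1}$. If $y>0$, then $y+D(y)\le C-s_{k-1}$, so $\pi(C)$ contains $\pi_{O_k}(y+D(y))$. By (6) and $|O_k|\le c$,

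$$f(\pi(C))\ge d_k\max\Big\{b,\frac{cy}{c+y}\Big\}.$$

Since $C-D(C)\le s_{k-1}+y\le\frac32b+y$, it remains to show that

$$\frac32b+y\le3\max\Big\{b,\frac{cy}{c+y}\Big\}.$$

If $y\le\frac32b$, the left-hand side is at most $3b$. If $\frac32b<y\le\frac c2$, it is at most $2y\le\frac{3cy}{c+y}$. If $y>\frac c2$, it is at most $\frac c2+y$, and

$$3cy-\Big(\frac c2+y\Big)(c+y)=\Big(y-\frac c2\Big)(c-y)\ge0.$$ ◀

### 3.1 Several objectives

A share that is guaranteed for every objective is also guaranteed for their aggregate. This allows us to feed the orderings of Section 2 into the algorithm.

**Proof of Theorem 4.** The function $f$ is monotone. For $S\subseteq U$ with $n:=|S|$, let $\pi_S$ be the ordering from Theorem 2. The two properties of $\Phi$ give, for $i\in[n]$,

$$f\big(\pi_S(i+\Delta_m(i))\big)\ge\frac{f(S)}{\lceil n/i\rceil}\ge\frac i{n+i}f(S).$$

The first statement follows from Proposition 9 with $D=\Delta_m$.

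For the second, let $z:=(C/m)^{1/3}\ge224/\varepsilon$. Then

$$\frac{\Delta_m(C)}C\le\frac{14(2+z)^2}{z^3}\le\frac{56}z\le\frac\varepsilon4,$$

and $3/(1-\varepsilon/4)\le3+\varepsilon$ for $\varepsilon\le1$. ◀

Next, we show the two limitations. The second construction follows the idea of [5, Theorem 7], where a small set competes with a large set whose value jumps upon completion.

**Proof of Proposition 5.** (i) Let $U=\{e_0,\dots,e_m\}$ and $f_j(T):=|T\cap\{e_0\}|+M\,|T\cap\{e_j\}|$. If $e_0\notin\pi(m-1)$, then $f(\pi(m-1))=0$, while $\mathrm{Opt}(m-1)\ge1$. Otherwise, $\pi(m)$ misses some $e_j$ with $j\ge1$, so $f(\pi(m))=1$, while $\mathrm{Opt}(m)\ge M$.

(ii) Let $U$ be the disjoint union of $A$ and $B$, with $|A|=a$ and $|B|=ma$. Arrange $B$ on a directed cycle, and divide it into $m$ segments of $a$ consecutive elements. Let $g_j(T)\le ma$ be the length of the longest run of consecutive elements of $B$ that starts at the first element of segment $j$ and is contained in $T$. Define

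$$f_j(T):=\max\{|T\cap A|,\,g_j(T)\}.$$

This function is monotone. If $f_j(T)=v$, we can order $T$ so that it starts with $v$ elements of $A$ or with the run of length $v$. The prefix of length $i$ then has value at least $\min\{i,v\}\ge\frac i{|T|}v$. Thus, $f_j$ is accountable.

We have $f(T)=\max\{|T\cap A|,g(T)\}$ with $g:=\min_jg_j$. If $B\not\subseteq T$, then some segment is incomplete, so $g(T)<a$. In this case, $T$ contains the first $g(T)$ elements of every segment, so $g(T)\le|T|/m$.

If $\pi(ma)\ne B$, it follows that $f(\pi(ma))\le a$, while $\mathrm{Opt}(ma)\ge f(B)=ma$. If $\pi(ma)=B$, then $\pi(a)\subsetneq B$ and $f(\pi(a))\le a/m$, while $\mathrm{Opt}(a)\ge f(A)=a$. ◀

### 3.2 A single objective

For one objective, we build the ordering from the back, by repeatedly removing a subset of minimum density.

**Proof of Theorem 6.** Let $S_0:=S$. As long as $S_{h-1}\ne\emptyset$, choose a non-empty set $L_h\subseteq S_{h-1}$ that minimizes $\lambda_h:=f(L_h)/|L_h|$, and let $S_h:=S_{h-1}\setminus L_h$. The family of candidates only shrinks, so $\lambda_1\le\lambda_2\le\cdots$. Let $\pi$ be an ordering of $S$ in which every $S_h$ is a prefix.

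Fix $i\in[n]$, let $T:=\pi(i)$, and let $h$ be such that $S_h\subsetneq T\subseteq S_{h-1}$. The set $T$ was a candidate for $L_h$, so $\lambda_h\le f(T)/i$. If $S_h=\emptyset$, subadditivity gives

$$f(S)\le\sum_{g=1}^hf(L_g)\le\lambda_hn\le\frac ni f(T)\le\frac{n+i-1}if(T).$$

Otherwise, $L_1,\dots,L_h$ contain at most $n-1$ elements in total. By subadditivity and monotonicity,

$$f(S)\le f(S_h)+\sum_{g=1}^hf(L_g)\le f(T)+\lambda_h(n-1)\le\frac{n+i-1}if(T).$$

This proves the first statement. In particular, (6) holds with $D=0$, and Proposition 9 yields a 3-competitive solution. ◀
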